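# Settling Time of Rigid Formations Led by a Flex Node to a Distant Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid formation with an added flex node can be moved by giving that node a proportional input toward a target. This paper studies how the maneuver depends on the distance $D$ to the target. We assume polynomial edge forces of a common degree $q\ge3$, and desired distances that are realizable but not on a line. The agents come within a bounded distance of the target in time $O(\ln D)$, but they arrive in single file and spend a time of order at least $D^{1-1/q}$ near undesired equilibria. For a triangle in 2-D and a tetrahedron in 3-D, the settling time has exactly this order outside an exponentially small set of initial states. For the standard potential the order is $D^{2/3}$, and we find the leading constant for an isosceles triangle led from its apex. We also give two planar formations that, from almost every initial shape, end in a stable undesired shape once the target is far enough.

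## I. Introduction

The gradient law is the basic solution of the distance-based formation problem. It stabilizes infinitesimally rigid formations locally [2], at an exponential rate [3]. Almost global convergence is known for triangles, simplices and triangulated planar formations [4]–[6].

Pham, Trinh and Ahn [1] attached a flex node to a rigid graph by one edge and used it as a leader with a proportional go-to-target input. For a triangle and a tetrahedron, they showed that all undesired equilibria remain unstable. Other ways of moving a formation rely on designed distance mismatches and are analyzed near the desired shape [7], [8]. The analysis of flex agents orbiting a rigid formation in [9] is also local.

These results do not say how long the maneuver of [1] takes. The leader's input contracts exponentially, and the desired shape is exponentially stable, so one expects a time of order $\ln D$. We show that this is false. To our knowledge, the dependence on $D$ has not been studied before.

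The reason is that a fast leader puts the edges under tension, and tension contracts the formation across the direction of travel. The formation arrives extremely close to a line, and the instability found in [1] needs a long time to undo this. For polynomial forces of degree $q$ and distances realizable only off a line, our contributions are the following.

- On every connected graph, the settling time is at least $cD^{1-1/q}$, uniformly over bounded sets of initial shapes.
- For a triangle in 2-D or a tetrahedron in 3-D, this order is exact outside an exponentially small set. A superlinear leader input reduces it to $O(\ln D)$ outside a set of volume $1/D$.
- For cubic forces, when the attachment node is joined to all other rigid agents by identical edges, we compute the duration of the collinear phase up to $O(\ln D)$ for almost every initial shape. Under further symmetry and stability conditions we also identify the final shape, which can be undesired.

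The mechanism is related to delayed loss of stability in slowly varying systems [10]. The escape from the line is related to gradient flow for matrix factorization from a small initial state [11], from which we borrow a comparison argument. There the smallness is assumed. Here the leader produces it, and its size has to be determined.

Section II states the problem. Section III gives the bounds on the delay. Section IV derives the exact delay and the final shape, Section V contains examples, and Section VI concludes.

## II. Preliminaries

### A. Graph and control law

Let $\mathcal G_r$ be a connected graph on $\{1,\dots,N\}$. It is rigid in the applications, but only connectedness is needed. The flex node $n=N+1$ is joined to node $N$, and the subscript $f$ refers to this edge. The positions $p_i\in\mathbb R^d$, $d\ge2$, are the rows of $p\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For an edge with desired length $\bar d_{ij}>0$, put $z_{ij}=p_i-p_j$ and $e_{ij}=|z_{ij}|^2-\bar d_{ij}^2$.

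**Assumption II.1.** Each edge potential $\phi_{ij}$ is a polynomial with $\phi_{ij}(0)=\phi_{ij}'(0)=0$. The derivatives $\phi'_{ij}$ are strictly increasing on $[-\bar d_{ij}^2,\infty)$, with a common degree $\alpha\ge1$ and leading coefficients $\kappa_{ij}>0$.

**Assumption II.2.** The desired distances have a realization in $\mathbb R^d$, and no realization is collinear.

Put $g_{ij}=\phi_{ij}'(e_{ij})$, $q=2\alpha+1$ and $\beta=1-1/q$. The standard law $g_{ij}=e_{ij}$, simulated in [1], has $q=3$ and $\beta=2/3$.

We place the target at the origin. As in [1], every agent follows the gradient law, and the flex agent adds the input $-kp_n$ with $k>0$. Thus

$$\dot p=-\nabla U(p)=-A(p)\,p,\qquad U=V+\tfrac k2|p_n|^2,\qquad V=\tfrac12\sum_{ij}\phi_{ij}(e_{ij}).\tag{1}$$

Here sums over $ij$ count each edge once, and $A=E+k\delta\delta^T$, where $E$ is the Laplacian with weights $g_{ij}$ and $\delta=(0,\dots,0,1)^T$. The sublevel sets of $U$ are compact. The second derivative of $U$ in a direction $u$ is

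$$\sum_{ij}\Big[g_{ij}|u_i-u_j|^2+2\phi_{ij}''(e_{ij})\big(z_{ij}^T(u_i-u_j)\big)^2\Big]+k|u_n|^2.\tag{2}$$

An equilibrium is a *strict saddle* if (2) is negative for some $u$.

### B. The distant-target problem

Fix a unit vector $\xi$ and a compact set $\mathcal P\subset\mathbb R^{n\times d}$ of initial shapes, and let

$$p(0)=p^0+D\,\mathbf 1\xi^T,\qquad p^0\in\mathcal P.$$

Let $\sigma(p)$ be the second largest singular value of $p$. It vanishes exactly when all agents lie on a line through the target. By Assumption II.2, $\varepsilon_0=\min\{U(p):\sigma(p)=0\}$ is positive. Fix $\varepsilon\in(0,\varepsilon_0)$. The *settling time* $T_\varepsilon$ is the first time after which $U(p(t))\le\varepsilon$ holds permanently.

**Problem II.1.** Determine $T_\varepsilon$ and the final shape as $D\to\infty$.

Both assumptions are in force throughout. The letters $c$ and $C$ denote positive constants independent of $D$, whose values may change.

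We use two facts about the gradient flow of a polynomial with compact sublevel sets. The trajectories in a sublevel set have uniformly bounded length, so each converges [12]. Every local minimum is Lyapunov stable [13].

## III. Delay at the collinear equilibria

### A. Travel to the target

Let $V_\infty=\frac1{q+1}\sum\kappa_{ij}|z_{ij}|^{q+1}$ be the leading part of $V$. By strict convexity and coercivity on $\mathbf 1^\perp$, there is a unique $w\in\mathbb R^n$ with $\mathbf 1^Tw=0$ and

$$\sum_{j\in\mathcal N_i}\kappa_{ij}(w_i-w_j)^q=1-n\delta_i\quad\text{for all }i,\tag{3}$$

where $\mathcal N_i$ is the set of neighbors of $i$. Put $W=w\xi^T$, so that $\nabla V_\infty(W)=(\mathbf 1-n\delta)\xi^T$.

Let $L_\infty$ be the Laplacian with weights $\kappa_{ij}(w_i-w_j)^{2\alpha}$, and let $\lambda$ be its second smallest eigenvalue. Then $\lambda>0$. Otherwise the edges of positive weight would leave a component not containing $n$, and summing (3) over it would show that it is empty.

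Define a length scale and a rescaled time by

$$\ell(t)=\Big(\frac{kD}{n}e^{-kt/n}\Big)^{1/q},\qquad s(t)=\int_0^t\ell^{2\alpha},\qquad S=s(\infty)=\frac{n}{k\beta}\Big(\frac{kD}{n}\Big)^\beta.$$

Fix a sufficiently large constant $\ell_0\ge1$, and define the *arrival time* $t_D$ by $\ell(t_D)=\ell_0$. Then $t_D=\frac nk\ln D+O(1)$ and $s(t_D)=S-O(1)$. Write

$$p=\mathbf 1\big(De^{-kt/n}\xi+\ell\zeta\big)^T+\ell Z,\qquad \mathbf 1^TZ=0,\qquad h=|Z-W|.$$

**Lemma III.1.** For large $D$, all $p^0\in\mathcal P$ and $0\le t\le t_D$,
$$|Z|+|\zeta|\le C,\qquad h\le C\big(e^{-\lambda s/2}+\ell^{-2}\big),$$
with $C$ independent of $\ell_0$.

*Proof.* Consider the region $h\le|W|+1$, $|\zeta|\le(2|W|+2)/\beta$. Since $Z(0)$ and $\zeta(0)$ tend to zero, the solution starts in its interior. In this region, (1) gives

$$\dot\zeta=-\tfrac kn(\beta\zeta+Z_n),\qquad \dot Z=\ell^{2\alpha}\big[\nabla V_\infty(W)-\nabla V_\infty(Z)+O(\ell^{-2})\big].$$

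For any vectors $a,b$,

$$\begin{aligned}(|a|^{2\alpha}a-|b|^{2\alpha}b)^T(a-b)&=\tfrac12(|a|^{2\alpha}+|b|^{2\alpha})|a-b|^2+\tfrac12(|a|^{2\alpha}-|b|^{2\alpha})(|a|^2-|b|^2)\\&\ge\tfrac12|b|^{2\alpha}|a-b|^2.\end{aligned}\tag{4}$$

Summing over the edges yields $\langle\nabla V_\infty(Z)-\nabla V_\infty(W),Z-W\rangle\ge\lambda h^2/2$. Hence
$$\dot h\le\ell^{2\alpha}\big(-\lambda h/2+C\ell^{-2}\big).$$

If $\ell_0$ is large, $h$ decreases when it reaches its bound. The same holds for $|\zeta|$, because $|Z_n|\le2|W|+1$. So the solution stays in the region until $t_D$. Integrating the last inequality, and using that $\ell^{-2}$ increases, completes the proof. ∎

It follows that $p(t)$ lies in a fixed sublevel set $\mathcal B$ of $U$ for all $t\ge t_D$. Moreover, for $t\le t_D$,

$$|\ell^{-2\alpha}E-L_\infty|\le C(h+\ell^{-2}),\qquad \int_0^t\ell^{2\alpha}(h+\ell^{-2})\le C+C\int_0^t\ell^{2\alpha-2}=o(S).\tag{5}$$

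### B. Lower bound

For $\eta>0$, define the *exit time* $\tau_\eta=\inf\{t\ge t_D:\sigma(p(t))\ge\eta\}$.

**Theorem III.1.** There is $c>0$ such that, for large $D$ and every $p^0\in\mathcal P$,
$$\sigma(p(t))\le e^{-cD^\beta}\qquad\text{for } t_D\le t\le cD^\beta.$$
For each $\eta>0$, the part of this interval spent at distance at least $\eta$ from the collinear equilibria has length bounded independently of $D$. Moreover, $\tau_\eta\ge cD^\beta$ and $T_\varepsilon\ge cD^\beta$ for large $D$.

*Proof.* All columns of $p$ solve the same linear equation $\dot x=-A(p(t))x$, an observation used in [14] to prove rank invariance. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $A$. The induced equation on the second exterior power has a symmetric coefficient matrix with smallest eigenvalue $\lambda_1+\lambda_2$. The operator norm of $\wedge^2p$ is the product of the two largest singular values of $p$. Therefore
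$$\sigma(p(t))^2\le\|{\wedge^2}p(t)\|\le CD^2\exp\Big(-\int_0^t(\lambda_1+\lambda_2)\Big).$$

The weights $g_{ij}$ are bounded below, so $A\succeq-\Lambda I$ for some constant $\Lambda>0$. On $[0,t_D]$, (5) and $A\succeq E$ give $\lambda_2\ge\ell^{2\alpha}\big(\lambda-C(h+\ell^{-2})\big)$. Thus, for $t\ge t_D$,
$$\sigma(p(t))^2\le\exp\big(-(\lambda-o(1))S+2\Lambda t\big).$$

For $t\le\lambda S/(8\Lambda)$ and large $D$, this is at most $e^{-\lambda S/2}$. This proves the first claim and the bound on $\tau_\eta$. The bound on $T_\varepsilon$ follows because $\sigma$ has a positive minimum on the compact set $\{U\le\varepsilon\}$.

By compactness, $|\nabla U|$ is bounded away from zero at the points of $\mathcal B$ that have sufficiently small $\sigma$ and are at distance at least $\eta$ from the collinear equilibria. The remaining claim follows from $\int_{t_D}^\infty|\nabla U|^2\le\max_{\mathcal B}U$. ∎

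### C. Upper bound

The next lemma is a variant of the instability results in [1], [14]. We include a short proof.

**Lemma III.2.** An equilibrium with $U>0$ is a strict saddle if $p_1,\dots,p_N$ lie in a hyperplane, or if $\mathcal G_r$ is the complete graph $K_{d+1}$.

*Proof.* Summing the equilibrium equations gives $p_n=0$, and then $g_fz_f=0$. If $z_f=0$, translating agents $1,\dots,N$ by a unit vector gives the value $g_f<0$ in (2).

Otherwise $g_f=0$, and some other $g_{ij}$ is nonzero. If $\mathcal G_r=K_{d+1}$ and $p_1,\dots,p_N$ were affinely independent, the balance equations would force all $g_{ij}=0$. So in both cases these points lie in a hyperplane, with unit normal $\nu$.

Let $p^\sharp$ be a realization of the desired distances. Since $Ep=0$,
$$\operatorname{tr}(p^{\sharp T}Ep^\sharp)=\sum g_{ij}(\bar d_{ij}^2-|z_{ij}|^2)=-\sum g_{ij}e_{ij}<0.$$
Hence $x^TEx<0$ for some $x\in\mathbb R^n$. As $g_f=0$ and $E\mathbf 1=0$, we may take $x_N=x_n=0$. Then $u=x\nu^T$ makes (2) equal to $x^TEx$. ∎

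Instability alone gives no bound on the escape time. We use a volume estimate of a kind that is classical for hyperbolic sets [15], in a form that allows degenerate and non-isolated saddles.

**Lemma III.3.** Let $U$ be any polynomial with compact sublevel sets. Let $\mathcal K$ be a compact set in which all critical points are strict saddles. The points whose trajectories under $-\nabla U$ stay in $\mathcal K$ during $[0,T]$ have volume at most $Ce^{-cT}$.

*Proof.* See Appendix A. ∎

**Theorem III.2.** For each sufficiently small $\eta>0$ there is $C$ such that, for large $D$, the following hold for all $p^0\in\mathcal P$ outside a set of volume at most $e^{-D^\beta}$.

- For any $\mathcal G_r$, we have $cD^\beta\le\tau_\eta\le CD^\beta$.
- If $\mathcal G_r=K_{d+1}$, then $cD^\beta\le T_\varepsilon\le CD^\beta$. This covers the triangle in 2-D and the tetrahedron in 3-D.

*Proof.* Only the upper bounds remain. For the first, take $\mathcal K=\{p\in\mathcal B:\sigma(p)\le\eta\}$. If $\eta$ is small, all equilibria in $\mathcal K$ are strict saddles. Otherwise, passing to a limit would give a collinear equilibrium with positive semidefinite Hessian, contrary to Lemma III.2. For the second, take $\mathcal K=\{p\in\mathcal B:U(p)\ge\varepsilon\}$, to which Lemma III.2 applies directly.

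By Lemma III.1, $\operatorname{tr}\nabla^2U\le C\ell^{2\alpha}$ on $[0,t_D]$. By Liouville's formula, the injective map $p^0\mapsto p(t_D)$ has Jacobian determinant at least $e^{-CS}$ on $\mathcal P$. So the shapes $p^0$ whose trajectories stay in $\mathcal K$ during $[t_D,t_D+T]$ have volume at most $Ce^{CS-cT}$. Take $T$ to be a large multiple of $D^\beta$. ∎

### D. A superlinear leader input

Bounding the leader's input does not shorten the maneuver. The centroid then has bounded speed, so the travel alone takes time at least $cD$. A stronger input does help.

**Theorem III.3.** Let $\mathcal G_r=K_{d+1}$, and replace the input $-kp_n$ by $-k(1+|p_n|^{2\alpha})p_n$. For large $D$, we have $T_\varepsilon\le C\ln D$ for all $p^0\in\mathcal P$ outside a set of volume at most $1/D$.

*Proof.* The system is the gradient flow of $\tilde U=U+k|p_n|^{q+1}/(q+1)$. Its equilibria still satisfy $p_n=0$, so they and their Hessians are unchanged.

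The leading form of $\tilde U$ is positive definite. Hence $\frac d{dt}|p|\le-c|p|^q$ outside a fixed ball, and
$$|p(t)|^{2\alpha}\le C+\frac{C}{t+D^{-2\alpha}}.$$
Thus $p(1)$ lies in a fixed sublevel set of $\tilde U$, and $\int_0^1\operatorname{tr}\nabla^2\tilde U\le C\ln D$.

As in the previous proof, the shapes with $\tilde U(p(1+T))>\varepsilon$ have volume at most $CD^Ce^{-cT}$. Take $T$ to be a large multiple of $\ln D$, and use $U\le\tilde U$. ∎

## IV. Exact delay and final shape

### A. Hub formations

Let $\alpha=1$, so that $g_{ij}=\kappa_{ij}e_{ij}$ and
$$S=\tfrac32(n/k)^{1/3}D^{2/3}.$$
Put $m=N-1$ and call agents $1,\dots,m$ the *followers*. In a *hub formation*, agent $N$ is adjacent to every follower, with $\kappa_{iN}=1$ and a common length $\bar d_{iN}=r$. The edges among the followers are arbitrary. Both formations simulated in [1] are of this type.

Let $L$ be the Laplacian of the follower graph with weights $\kappa_{ij}\bar d_{ij}^2$. Its largest eigenvalue $\mu$ is positive by Assumption II.2. Let $\Pi$ be the orthogonal projection onto its eigenspace, and put $J=I-\xi\xi^T$.

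Let $\bar p$ be the centroid of the followers, and let $y\in\mathbb R^{m\times d}$ have rows $p_i-\bar p$. In this section we fix $p^0$ such that

$$Y:=\Pi\,y(0)\,J\ne0.\tag{6}$$

This excludes only a proper linear subspace of initial shapes. Constants, including the required size of $D$, may now depend on $p^0$.

The states with $p_n=x\xi$, $p_N=(x+a)\xi$ and all followers at $(x+a+b)\xi$ form an invariant subspace. With $F=\kappa_f(a^2-\bar d_f^2)a$ and $G=b^2-r^2$, the dynamics there are

$$\dot x=-kx+F,\qquad\dot a=kx-2F+mGb,\qquad\dot b=F-(m+1)Gb.\tag{7}$$

On no face of $\mathcal O=\{x\ge0,\ a\ge\bar d_f,\ b\ge r\}$ does the vector field point outward, so $\mathcal O$ is forward invariant. Its only equilibrium is the corner $(0,\bar d_f,r)$. We denote this collinear formation by $p^*$.

**Lemma IV.1.** Let $\hat Y$ be $Y$ with two zero rows appended. There is $C$ such that, for each small $\omega>0$ and all large $D$, there is a time $t_\omega=S/\mu+O(\ln D)$ with
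$$\sigma(p(t))\le C\omega\ \text{ on }[t_D,t_\omega],\qquad|p(t_\omega)-p^*-\omega\hat Y|\le C\omega^2.$$

*Proof.* See Appendix B. ∎

**Theorem IV.1.** For a hub formation with (6), and each sufficiently small $\eta>0$,
$$\tau_\eta=\frac{3}{2\mu}\Big(\frac nk\Big)^{1/3}D^{2/3}+O(\ln D).$$

*Proof.* The row and column spaces of $\hat Y$ are orthogonal to those of $p^*$. Hence, for small $\omega$, the second singular value of $p^*+\omega\hat Y$ is $\omega\|Y\|$. By Lemma IV.1, $\sigma(p(t_\omega))\ge c\omega$. So $\tau_\eta$ lies between the times $t_\omega$ for $\omega=\eta/(2C)$ and $\omega=\eta/c$. ∎

### B. The shape that emerges

**Assumption IV.1.** We have $d=2$, and the eigenspace of $\mu$ is spanned by a vector $\chi\in\{-1,1\}^m$. The sum $K$ of the gains from a follower to followers of the opposite sign is the same for all followers. Also, $\rho:=\sqrt{\mu/(8K)}<r$.

Under this assumption, $Y$ is a positive multiple of $\chi\nu^T$ for a unit vector $\nu\perp\xi$. Define the *folded formation* $p^\flat$ by
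$$p^\flat_n=0,\qquad p^\flat_N=\bar d_f\xi,\qquad p_i^\flat=p_N^\flat+\sqrt{r^2-\rho^2}\,\xi+\chi_i\rho\,\nu\quad(i\le m).$$

**Theorem IV.2.** Consider a hub formation with (6) and Assumption IV.1, and suppose that $p^\flat$ is a local minimum of $U$. For every neighborhood $\mathcal U$ of $p^\flat$ there is $C$ such that, for large $D$, we have $p(t)\in\mathcal U$ for all $t\ge S/\mu+C\ln D$.

*Proof.* We first study a symmetric subsystem. In the states used for (7), displace follower $i$ by $\chi_i\theta\nu$. The relation $L\chi=\mu\chi$ shows that $\sum\chi_i=0$. It also shows that at each follower the weights $\kappa_{ij}\bar d_{ij}^2$ toward the opposite sign add up to $\mu/2$.

These states therefore form an invariant subspace. On it, (7) holds with $G=b^2+\theta^2-r^2$, and

$$\dot\theta=\theta\big[8K(\rho^2-\theta^2)-G\big].\tag{8}$$

Consider
$$\mathcal R=\{x\ge0,\ a\ge\bar d_f,\ b>0,\ G\ge0,\ 0\le\theta\le\rho\}.$$
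Since $\rho<r$, this is a closed product of intervals in the coordinates $(x,a,G,\theta)$. On the face $G=0$,
$$\dot G=2bF+16K\theta^2(\rho^2-\theta^2)\ge0.$$
By (7) and (8), the field does not point outward on the other faces either. So $\mathcal R$ is forward invariant.

The only equilibria in $\mathcal R$ are $p^*$ and $p^\flat$. A trajectory with $\theta>0$ cannot converge to $p^*$, because $\dot\theta/\theta$ would tend to $\mu>0$. It therefore converges to $p^\flat$.

We now compare with this subsystem, following the idea of [11]. Take the trajectories starting from $p(t_\omega)$ and from $p^*+\omega\hat Y\in\mathcal R$. By (2), $\nabla^2U(p^*)\succeq-\mu I$. Hence $\nabla^2U(p)\succeq-(\mu+C|p-p^*|)I$ near $p^*$.

On either trajectory, $R=|p-p^*|$ thus satisfies $\dot R\le\mu R+CR^2$. For a small fixed $\omega_0$ and $\omega<\omega_0$, it follows that $R\le C\omega e^{\mu t}$ up to the time $\hat t=\mu^{-1}\ln(\omega_0/\omega)$. In particular, $\int_0^{\hat t}R\le C$.

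By Gronwall's inequality, the two trajectories are within $C\omega^2e^{\mu\hat t}\le C\omega$ of each other at time $\hat t$. On the symmetric one, $\dot\theta/\theta\ge\mu-CR$, so $\theta(\hat t)\ge c$. Thus $p(t_\omega+\hat t)$ is within $C\omega$ of a compact set $\mathcal C\subset\mathcal R\cap\{\theta>0\}$ that does not depend on $\omega$.

The point $p^\flat$ is Lyapunov stable and attracts each point of $\mathcal C$. By compactness, all trajectories from some neighborhood of $\mathcal C$ stay in $\mathcal U$ after a fixed time. Choose $\omega$ small and then $D$ large. ∎

## V. Examples

### A. The triangle and the tetrahedron

Take the standard law and a planar triangle with $\bar d_{13}=\bar d_{23}$. Then $\chi=(1,-1)$, $K=1$, $\mu=2\bar d_{12}^2$ and $\rho=\bar d_{12}/2$, so $p^\flat$ is a desired formation. Theorem IV.2 bounds $T_\varepsilon$ from above. Lemma IV.1 bounds it from below, since $U(p^*)>\varepsilon$.

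**Corollary V.1.** For this triangle, if $p_1^0-p_2^0$ is not a multiple of $\xi$, then
$$T_\varepsilon=\frac{3}{4\bar d_{12}^2}\Big(\frac4k\Big)^{1/3}D^{2/3}+O(\ln D).$$

With the values $\bar d_{ij}=4$ and $k=5$ of [1], the leading term is about $0.0435\,D^{2/3}$. For the regular tetrahedron of [1] we have $\mu=48$, so under (6) the exit time is $D^{2/3}/32+O(\ln D)$. Both leading terms are below $0.4$ for $D\le20$, the range simulated in [1].

### B. Formations that do not recover

Consider two planar hub formations with $r=1$. In each, the desired shape has the followers at the vertices of a regular polygon, in cyclic order, and agent $N$ at its center.

- **(a)** The polygon is a square, $\mathcal G_r=K_5$, and the potentials penalize relative errors: $\kappa_{ij}=\bar d_{ij}^{-4}$.
- **(b)** The polygon has an even number $m\ge36$ of vertices, followers are adjacent when their indices differ by $1$ or $3$ modulo $m$, and all gains equal $1$.

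**Corollary V.2.** In either case, suppose that $\sum_{i\le m}(-1)^ip_i^0$ is not a multiple of $\xi$. For all sufficiently large $D$, the system converges to a stable undesired equilibrium, in which the odd followers occupy one point and the even followers another.

*Proof.* We verify Assumption IV.1 with $\chi_i=(-1)^i$, so that the hypothesis is (6). We then show that the potential of $\mathcal G_r$ has a positive definite Hessian at the equilibrium $p^\flat$, modulo rigid motions. This makes $p^\flat$ a local minimum of $U$. It also makes every nearby equilibrium a local minimum with a congruent rigid part. Theorem IV.2 and convergence of trajectories then give the claim.

*Case (a).* The weights of $L$ are $1/2$ on the sides and $1/4$ on the diagonals. Its eigenvalues are $0,\frac32,\frac32,2$, the last with eigenvector $\chi$. Also $K=1/2$ and $\rho^2=1/2$.

Choose coordinates in which $p^\flat$ has the hub at $0$, followers $1,3$ at $(1,0)$, and followers $2,4$ at $(0,1)$. Only the diagonals have $g_{ij}\ne0$, namely $g_{ij}=-1/4$.

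Perturb the two pairs by $a\pm u$ and $a'\pm u'$. The Hessian splits into a form in $u$, a form in $u'$, and a form in the remaining variables. The last is a sum of squared edge strains of a nondegenerate triangle, so it vanishes only on rigid motions. The form in $u=(u_1,u_2)$ is
$$4u_1^2+2(u_1-u_2)^2-|u|^2=u_1^2+(2u_1-u_2)^2,$$
which is positive definite. The form in $u'$ is the same with the coordinates exchanged.

*Case (b).* Let $l_j=2\sin(\pi j/m)$. The follower graph is connected and bipartite, with constant weighted degree. So $\mu=4(l_1^2+l_3^2)$ is simple, with eigenvector $\chi$. Here $K=4$, and
$$\rho^2=(l_1^2+l_3^2)/8\le5\pi^2/m^2<1/25.$$
At $p^\flat$ the follower edges have $g_{ij}=\pm(l_3^2-l_1^2)/2$. These numbers sum to zero at each follower and satisfy $|g_{ij}|\le4\rho^2$.

Keep the hub fixed and put $b=\sqrt{1-\rho^2}$. Write the perturbations as $u_i=x_i\xi+t_i\nu$, and let $r_i=bx_i+\chi_i\rho t_i$. With sums over follower edges, the Hessian is
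$$2\sum_ir_i^2+\sum_{ij}(g_{ij}+8\rho^2)(t_i-t_j)^2+\sum_{ij}g_{ij}(x_i-x_j)^2.$$
Because of the zero sums, the last term equals $-\sum g_{ij}(x_i+x_j)^2$. On an edge, $b(x_i+x_j)=r_i+r_j-\chi_i\rho(t_i-t_j)$. The Hessian is therefore at least
$$\Big(2-\frac{48\rho^2}{b^2}\Big)\sum_ir_i^2+4\rho^2\Big(1-\frac{3\rho^2}{b^2}\Big)\sum_{ij}(t_i-t_j)^2.$$
Both coefficients are positive. The expression vanishes only when all $r_i=0$ and all $t_i$ agree, which is a rotation about the hub. ∎

**Remark V.1.** The hypothesis holds for almost every initial shape, including shapes arbitrarily close to the desired one. This is consistent with the local stability proved in [1], which concerns states close to both the desired shape and the target.

## VI. Conclusion

Under Assumptions II.1 and II.2, a flex leader with a proportional input brings a formation to a distant target in single file. The collinear phase lasts a time of order $D^{1-1/q}$, except for an exponentially small set of initial shapes on which it may last longer. For the triangle and the tetrahedron this phase determines the order of the settling time, and a superlinear leader input reduces that time to $O(\ln D)$ for most initial shapes. For larger formations, the maneuver can replace a nearly correct shape by a stable wrong one. We have not determined the exact settling constant for general triangles or for tetrahedra, and we have not treated potentials that are singular at collisions.

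## References

[1] V. H. Pham, M. H. Trinh, and H.-S. Ahn, "Formation control of rigid graphs with a flex node addition," arXiv:1706.01197, 2017.

[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] Z. Sun, S. Mou, B. D. O. Anderson, and M. Cao, "Exponential stability for formation control systems with generalized controllers: A unified approach," *Syst. Control Lett.*, vol. 93, 2016.

[4] F. Dörfler and B. Francis, "Geometric analysis of the formation problem for autonomous robots," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] M.-C. Park, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Distance-based control of $K_n$ formations in general space with almost global convergence," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] X. Chen, M.-A. Belabbas, and T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.*, vol. 55, 2017.

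[7] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robot.*, vol. 32, 2016.

[8] X. Chen, M.-A. Belabbas, and T. Başar, "Controlling and stabilizing a rigid formation using a few agents," arXiv:1704.06356, 2017.

[9] H. Garcia de Marina, Z. Sun, and S. Mou, "On the stability and applications of distance-based flexible formations," arXiv:1808.04594, 2018.

[10] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[11] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," *ICLR*, 2021, arXiv:2012.09839.

[12] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[13] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Syst. Control Lett.*, vol. 55, 2006.

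[14] Z. Sun, U. Helmke, and B. D. O. Anderson, "Rigid formation shape control in general dimensions: An invariance principle and open problems," *Proc. IEEE CDC*, 2015.

[15] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, vol. 29, 1975.

## Appendix A. Proof of Lemma III.3

We first find an open ball around each point of $\mathcal K$ for which the estimate holds. Around a noncritical point, all trajectories leave a small ball in bounded time.

At a strict saddle with Hessian $H$, split vectors as $u=u_-+u_+$ along the negative and nonnegative eigenspaces. Choose $a>0$ such that the negative eigenvalues are at most $-a$, and a ball on which $\|\nabla^2U-H\|\le a/2$.

Let $u$ be the difference of two trajectories in this ball, and put $Q=|u_-|^2-|u_+|^2$. Then
$$\tfrac12\dot Q\ge a|u_-|^2-\tfrac a2|u|^2=\tfrac a2Q.$$
If both trajectories stay in the ball during $[0,T]$ and $u_+(0)=0$, then $|u(0)|\le Ce^{-aT/2}$. Fubini's theorem gives the estimate for this ball.

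Cover $\mathcal K$ by finitely many such balls, with a common decay rate $c_0$. The cover has a Lebesgue number, and trajectory lengths are uniformly bounded. So there is $M$ such that every trajectory segment in $\mathcal K$ can be cut into at most $M$ arcs, each contained in one ball.

Let $C_0=\max_{\mathcal K}|\operatorname{tr}\nabla^2U|$, and choose $R>1$ with $c_0(R-1)\ge C_0+1$. Put $T_j=R^{-j}T$ for $j=1,\dots,M$. The $M$ intervals $[T_j,RT_j]$ have disjoint interiors, and there are at most $M-1$ cuts. Hence a trajectory that stays in $\mathcal K$ during $[0,T]$ stays in a single ball during one of these intervals.

For a given $j$ and a given ball, Liouville's formula bounds the volume of the corresponding initial points by
$$e^{C_0T_j}\cdot Ce^{-c_0(R-1)T_j}\le Ce^{-R^{-M}T}.$$
Summing over $j$ and the balls proves the lemma. ∎

## Appendix B. Proof of Lemma IV.1

Put $v=\bar p-p_N$. Expanding the forces about $y=0$ gives
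$$\dot y=Ly-(|v|^2-r^2)y-2yvv^T+O\big((|v|+|y|)|y|^2\big).$$
Define
$$\psi(t)=\mu t-\int_0^t(|v|^2-r^2),\qquad\tilde y=e^{-\psi}y,\qquad\gamma=(|v|+|y|)|y|.$$
Then

$$\dot{\tilde y}=(L-\mu I)\tilde y-2\tilde yvv^T+O(\gamma|\tilde y|).\tag{9}$$

Both linear terms are dissipative. As long as $\int_0^t\gamma\le1$, we therefore have $|\tilde y|\le C$ and $\int_0^t|\tilde yv|^2\le C$. Multiplying (9) by $\Pi$ on the left and $J$ on the right, and using the Cauchy–Schwarz inequality, gives

$$|\Pi\tilde y(t)J-Y|\le C\Big(\int_0^t|Jv|^2\Big)^{1/2}+C\int_0^t\gamma.\tag{10}$$

Below, $o(1)$ and limits refer to $D\to\infty$.

**Step 1: travel.** The solution of (3) satisfies $w_i-w_N=1$ for all followers and $w_N-w_n=(N/\kappa_f)^{1/3}$. Thus $v=\ell(\xi+O(h))$ on $[0,t_D]$, and (5) gives

$$\int_0^t|v|^2=s(t)+O(1+t),\tag{11}$$

with a constant independent of $\ell_0$.

Apply (4) to the hub edges and use $\mathbf 1^Ty=0$. This gives
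$$\tfrac12\tfrac d{dt}|y|^2\le\big(-\tfrac12|v|^2+r^2+\mu\big)|y|^2.$$
Since $s\ge\ell_0^2t$ and $\ell_0$ is large, we obtain $|y|\le Ce^{-s/4}$. Hence
$$\int_0^{t_D}\gamma\,dt\le C\int_0^{s(t_D)}\ell^{-1}e^{-s/4}\,ds\to0.$$
The limit follows by dominated convergence, because $\ell\ge\ell_0$, and $\ell\to\infty$ for each fixed $s$.

By (5), Lemma III.1 and $E\mathbf 1=0$, we have $E\succeq\frac\lambda2\ell^2I$ on $\mathbf 1^\perp$ once $s$ exceeds a fixed number. From then until $t_D$, it follows that $A\succeq cI$. The preceding time interval has length $o(1)$, and $A\succeq-\Lambda I$ on it. The matrix $pJ$ solves the linear equation in (1) with initial value $p^0J$. Therefore $|pJ|\le Ce^{-ct}$ on $[0,t_D]$.

For each fixed $t>0$ we also have $|Jv|\le C\ell h\to0$, since $s\ge t\ell^2$. Dominated convergence gives $\int_0^{t_D}|Jv|^2\to0$.

**Step 2: approach to $p^*$.** Every limit point of $p(t_D)$ has $y=0$ and $pJ=0$. By Lemma III.1, its coordinates in (7) are
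$$x=n\ell_0^3/k+O(\ell_0),\qquad a=(N/\kappa_f)^{1/3}\ell_0+O(\ell_0^{-1}),\qquad b=\ell_0+O(\ell_0^{-1}).$$
So the limit points form a compact subset of $\mathcal O$.

All trajectories in $\mathcal O$ converge to $p^*$. The convergence is uniform on compact sets, because $p^*$ is a nondegenerate minimum of $U$ on the subspace of (7).

By continuous dependence on initial states, we can choose $t'$ with $t'-t_D\to\infty$ so slowly that $t'=O(\ln D)$ and
$$p(t')\to p^*,\qquad\sup_{[t_D,t']}|pJ|\to0,\qquad\int_0^{t'}(\gamma+|Jv|^2)\to0.$$
Then (10) gives $\Pi\tilde y(t')J\to Y$. Since $p$ is bounded after $t_D$, (11) gives $\psi(t')=-S+O(\ln D)$.

**Step 3: waiting near $p^*$.** Let $X=(\bar p,p_N,p_n)$, with value $X^*$ at $p^*$, and put
$$U_0(X)=\tfrac m4(|v|^2-r^2)^2+\tfrac{\kappa_f}4e_f^2+\tfrac k2|p_n|^2.$$
The terms linear in $y$ cancel in the equations for $X$. So, near $p^*$,
$$\dot X=-\big(\operatorname{diag}(1/m,1,1)\otimes I_d\big)\nabla U_0+O(|y|^2).$$

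The function $U_0$ is a sum of squares of $d+2$ functions that vanish at $X^*$ with independent differentials. Hence $|\nabla U_0|$ is comparable to $\sqrt{U_0}$ near $X^*$, and $\frac d{dt}\sqrt{U_0}\le-c\sqrt{U_0}+C|y|^2$. While $p$ stays near $p^*$, integration gives

$$\int_{t'}^t\Big(|\dot X|+\big||v|^2-r^2\big|\Big)\le o(1)+C\int_{t'}^t|y|^2.\tag{12}$$

Let $t_\omega$ be the first time after $t'$ at which $e^\psi=\omega$, or $|X-X^*|=\omega$, or $\int_0^t\gamma=1$. Until then, $|y|\le Ce^\psi$ and $\dot\psi\ge\mu/2$, provided $\omega$ is small. So $t_\omega$ is finite, and
$$\int_{t'}^{t_\omega}\gamma\le C\omega,\qquad\int_{t'}^{t_\omega}|y|^2\le C\omega^2.$$

By (12), $|X-X^*|\le o(1)+C\omega^2$ on this interval. For small $\omega$ and large $D$, the stopping condition must therefore be $e^{\psi(t_\omega)}=\omega$. Using (12) again,
$$\ln\omega-\psi(t')=\mu(t_\omega-t')+O(1).$$
Thus $t_\omega=S/\mu+O(\ln D)$. Also $\sigma(p)\le|pJ|\le C\omega$ on $[t_D,t_\omega]$.

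It remains to find $\tilde y(t_\omega)$. Put $u=v/|v|$, and consider the orthogonal projection $P_t\tilde y=\Pi\tilde y(I-uu^T)$. The linear part of (9) is symmetric, vanishes on the range of $P_t$, and is at most $-cI$ on its orthogonal complement. Moreover, $\|\dot P_t\|\le C|\dot X|$.

Hence $P_t\tilde y$, which equals $Y+o(1)$ at $t'$, changes on $[t',t_\omega]$ by at most
$$C\int_{t'}^{t_\omega}(\gamma+|\dot X|)\le C\omega+o(1).$$
The complementary component at $t_\omega$ is bounded by the same quantity plus $Ce^{-c(t_\omega-t')}=o(1)$.

Therefore $|y(t_\omega)-\omega Y|\le C\omega^2$ for large $D$. Together with the bound on $X-X^*$, this proves the lemma. ∎
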